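# Minimax Regression Rates for Linear Differential Systems with Variable Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function that solves a system of linear partial differential equations should be easier to learn than an arbitrary smooth function. We quantify this gain for all systems with real-analytic coefficients. The relevant invariant is the differential type $r$, the number of variables on which the general formal solution depends. We prove that solutions in $H^s$ can be estimated at rate $n^{-2s/(2s+r)}$, up to a logarithmic factor. The system may be overdetermined, degenerate or of mixed type, and the domain need not be convex. For every system, this exponent is optimal on almost every small ball around a generic point. For polynomial coefficients on algebraic domains, the logarithm disappears and the system need not be known: one estimator adapts to the equations, to $r$ and to $s$.

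## 1 Introduction

Field reconstruction, hybrid modeling and learning under symmetries all lead to regression problems whose target satisfies differential equations. Without the equations, a function of $d$ variables with smoothness $s$ is estimated at rate $n^{-2s/(2s+d)}$ (Stone, 1982). Doumèche et al. (2024a,b) asked how a linear differential constraint, possibly with variable coefficients, changes this rate. They treated $d/dx$ on an interval and left general operators open. The strongest published answer we know is that of Doumèche (2026). It gives the rate $n^{-2s/(2s+d-1)}$ for exact solutions of a class of elliptic equations on domains with a flat face, and of hyperbolic ones up to a logarithm.

A system of equations can remove more than one dimension. When its coefficients vary, the usual ways of measuring this are unavailable. The solutions are not superpositions of plane waves, and there may be no fundamental solution or well-posed boundary value problem. We instead count the linear relations that the equations impose on the moments of a solution.

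We answer the question for exact solutions of analytic systems, through four results. (1) For a system of type $r$ with polynomial coefficients, the moments of degree at most $K$ of all solutions span a space of dimension $O(K^r)$. (2) Every analytic system of type $r$ admits the rate $(\log^d n/n)^{2s/(2s+r)}$. (3) Every such system obeys a local lower bound with the same exponent. (4) When the coefficients are unknown polynomials of bounded degree, the minimax rate is exactly $n^{-2s/(2s+r)}$.

Section 2 defines the type and gives examples. Section 3 states the approximation theorems, and Section 4 the statistical results. Section 5 concludes. The proofs are in the appendices.

### 1.1 Notations

Let $U\subset\mathbb R^d$ be open and connected. A *domain* is a nonempty bounded open set $\Omega$ with $\overline\Omega\subset U$ and $\partial\Omega\subset\{g=0\}$, where $g\not\equiv0$ is real-analytic on $U$. The domain is *algebraic* if $g$ is a polynomial. Balls, shells and polyhedra, convex or not, are algebraic.

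Functions take values in $\mathbb R^p$, and $\|\cdot\|$ and $\operatorname{dist}$ refer to $L^2(\Omega;\mathbb R^p)$. For an integer $s>d/2$, $H^s$ is the space of restrictions to $\Omega$ of $H^s(\mathbb R^d;\mathbb R^p)$, with the quotient norm. It embeds in $L^\infty$, and compactly in $L^2$.

For an integer $K\ge2$, $\mathcal P_K$ is the space of $\mathbb R^p$-valued polynomials of degree at most $K$, and $\Pi_K$ is the orthogonal projector onto it. Constants $c,C>0$ may change between occurrences, and never depend on $K$ or $n$.

We observe $n\ge 2$ independent pairs
$$Y_i=f(X_i)+\sigma\varepsilon_i,$$
where $\sigma>0$, $X_i$ is uniform on $\Omega$, and $\varepsilon_i\sim\mathcal N(0,I_p)$ is independent of $X_i$. The minimax risk over a class $\mathcal F$ is
$$\mathcal M_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2 .$$

### 1.2 Background

**Learning under differential constraints:** besides the works above, Koshizuka and Sato (2025) bound the risk of finite-dimensional physics-informed models by the dimension of an affine variety of parameters. The preprint arXiv:2612.37278 gives minimax rates under polynomial spectral assumptions, with a finite-dimensional nullspace. Härkönen et al. (2023) construct Gaussian process priors for systems with constant coefficients. Tahmasebi and Jegelka (2023) quantify the gain from invariance under a known group.

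**Formal theory of differential systems:** counting the free Taylor coefficients of a solution goes back to Riquier (1910). The degree of the counting polynomial is the differential type of Kolchin (1973); see also Kruglikov and Lychagin (2006). This theory describes power series. A solution in $H^s$ need not have a Taylor series at any point, so the formal count does not by itself bound the statistical complexity.

**Polynomial approximation:** we use Jackson's inequality
$$\|u-\Pi_Ku\|\le C_JK^{-s}\|u\|_{H^s}.\tag{1}$$
It follows from the same inequality on a cube containing $\Omega$ (Canuto and Quarteroni, 1982).

## 2 The type of a differential system

### 2.1 Free derivatives

A *derivative* is a pair $\nu=(\alpha,l)\in\mathbb N^d\times\{1,\dots,p\}$. We write $u_\nu=\partial^\alpha u_l$, $|\nu|=|\alpha|$ and $\nu+\gamma=(\alpha+\gamma,l)$. Derivatives are ranked by $|\alpha|$, then lexicographically in $\alpha$, then by $l$.

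An *equation* is a finite relation $\sum_\nu a_\nu u_\nu=0$ whose coefficients are real-analytic on $U$ and not all identically zero. Its *leader* is the highest $\nu$ with $a_\nu\not\equiv0$. The corresponding *leading coefficient* may have zeros in $\Omega$. A *system* is a finite set of equations, and solutions are understood as distributions on $\Omega$.

A derivative is *free* if it is not of the form $\nu+\gamma$ with $\nu$ a leader of the system. A *consequence* is a linear combination, with coefficients analytic on $U$, of derivatives of the equations. The system is *complete* if no nonzero consequence has a free leader.

By Dickson's lemma, adding finitely many consequences makes any system complete, without changing its solutions. If the original coefficients are polynomials, the added ones can be taken polynomial. Indeed, whether some combination of given rows has a given leader is a rank condition, which is unchanged by field extension. For large $k$, the number of free derivatives of order at most $k$ is a polynomial in $k$.

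**Definition 1 (Differential type).** The *type* $r$ of a system is the degree of this polynomial for its completion.

**Definition 2.** An *$(r,m)$-system* has order at most $m$, polynomial coefficients of degree at most $m$, and $O(k^r)$ free derivatives of order at most $k$. The class $\mathcal F(r,m,s)$ consists of all $u$ with $\|u\|_{H^s}\le1$ that solve *some* $(r,m)$-system on $\Omega$.

Every polynomial system of type at most $r$ has a completion that is an $(r,m)$-system for some $m$.

### 2.2 Examples

**Example 1 (One equation).** A scalar equation of positive order has type $d-1$. This covers the wave equation in an analytic medium, kinetic Fokker–Planck equations with analytic forces, and Tricomi's equation of mixed type.

**Example 2 (Continuous symmetries).** Suppose $Z_1u=\dots=Z_ju=0$, where the $Z_i$ are analytic vector fields that are independent at some point. Gaussian elimination gives $j$ consequences with distinct first-order leaders, so $r\le d-j$. For polynomial fields we obtain a $(d-j,m)$-system, with $m$ bounded in terms of $d$ and their degrees. The fields need not commute or generate a compact group.

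**Example 3 (Superpositions).** Let $r<d$ and
$$u(x)=\sum_{i=1}^k v_i(x)\,\phi_i(\pi_i(x)),$$
where $v_i$ and $\pi_i:\mathbb R^d\to\mathbb R^r$ are polynomial and the $\phi_i$ are continuous. Assume first that the $\phi_i$ are smooth. Fix $r+1$ coordinates and put $j=k(r+1)$.

There are $\binom{j+r+1}{r+1}$ derivatives of $u$ of order at most $j$ in these coordinates. They are polynomial combinations of only $k\binom{j+r}{r}$ functions $(\partial^\beta\phi_i)\circ\pi_i$. Cramer's rule therefore gives an equation that differentiates only in these coordinates. It does not depend on the $\phi_i$, so by mollification it also holds for continuous $\phi_i$.

Collect these equations over all choices of coordinates. A free multi-index has at most $r$ entries that are $\ge j$, so we obtain an $(r,m)$-system, with $m$ depending only on $k$, $r$ and the degrees. This example includes multi-index models and shallow networks with unknown activations. Our results require smoothness only of the sum $u$.

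## 3 Approximation of solution sets

By (1), the unit ball of $H^s$ is approximated to accuracy $O(K^{-s})$ by a space of dimension $O(K^d)$. For solutions, about $K^r$ dimensions suffice.

The proof has three ingredients.

1. There are about $K^{2d}$ differential operators of order $K$ with coefficients of degree $K$.
2. After a suitable cutoff, the equations leave only $O(K^{d+r})$ independent ways for these operators to act on solutions.
3. Each independent moment accounts for about $K^d$ of these ways.

This count is a relative of the inequality of Bernstein (1972) for modules over the Weyl algebra, and of the elimination argument of Lipshitz (1988). For ordinary differential equations, recurrences between moments are classical; see Batenkov (2009).

**Theorem 1 (Polynomial coefficients).** *Let $\Omega$ be algebraic and $m\ge1$.*

*(a) For every $(r,m)$-system, the projections $\Pi_Ku$ of its $L^2$ solutions span a space of dimension at most $CK^r$.*

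*(b) For $\epsilon\in(0,1)$ there is a family $\mathcal V(m,K,\epsilon)$ of at most $(K/\epsilon)^C$ subspaces of $\mathcal P_K$ with the following property. For all $r$ and $s$, every $u\in\mathcal F(r,m,s)$ lies within $CK^{-s}+\epsilon$ of a member of dimension at most $CK^r$.*

*The constants depend only on $\Omega,p,m,s$.*

In particular, the constants remain bounded as a system degenerates.

**Theorem 2 (Analytic coefficients).** *For every system of type $r$ and every domain, there is a space $V_K\subset L^2$ of dimension at most $CK^r\log^dK$ such that every solution $u\in H^s$ satisfies*
$$\operatorname{dist}(u,V_K)\le CK^{-s}\|u\|_{H^s}.$$

The exponent $r$ cannot be lowered for any system.

**Theorem 3 (Converse).** *Consider a system of type $r\ge1$. There is an analytic function $h\not\equiv0$ on $U$ such that each $x_0$ with $h(x_0)\ne0$ has a radius $t_0>0$ with the following property. For almost every $t\in(0,t_0)$ and every sufficiently large power of two $K$, there is a space of solutions on $\Omega=B(x_0,t)$, of dimension at least $cK^r$, on which*
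$$\|u\|_{H^s}\le C(K\log^3K)^s\|u\|.$$

Theorems 1 and 2 are proved in Appendix B, and Theorem 3 in Appendix C.

## 4 Learning with differential constraints

The two theorems of this section are proved in Appendix D.

### 4.1 Known systems

**Theorem 4.** *Consider a system of type $r\ge1$, and let $\mathcal S$ be the set of its solutions on $\Omega$ with $\|u\|_{H^s}\le1$.*

*(a) On every domain,*
$$\mathcal M_n(\mathcal S)\le C\Big(\frac{\log^dn}{n}\Big)^{2s/(2s+r)}.$$

*(b) If the coefficients are polynomials and the domain is algebraic, then $\mathcal M_n(\mathcal S)\le Cn^{-2s/(2s+r)}$.*

*(c) On the balls of Theorem 3, for all large $n$,*
$$\mathcal M_n(\mathcal S)\ge c\,(n\log^{3r}n)^{-2s/(2s+r)}.$$

On these balls, $\log\mathcal M_n(\mathcal S)/\log n$ therefore converges to $-2s/(2s+r)$. The formal dimension of an analytic linear system equals its local statistical dimension.

### 4.2 Unknown systems

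Let $B$ be a known bound on $|f|$. The estimator $\hat f$ is built in three steps.

1. List the members $V$ of $\mathcal V(m,K,1/n)$ for all $m\ge1$ and $K\ge2$. Give each the weight $\varpi=2^{-m}K^{-2}/|\mathcal V(m,K,1/n)|$.
2. On the first half of the sample, compute the projection estimator of Lemma 1 for each $V$.
3. On the second half, select one of these estimators by the rule of Lemma 2.

**Theorem 5.** *Let $\Omega$ be algebraic. For all $m\ge1$, $0\le r\le d$ and integers $s>d/2$, and every measurable $f$ with $|f|\le B$,*
$$\mathbb E\|\hat f-f\|^2\le C\Big(\operatorname{dist}\big(f,\mathcal F(r,m,s)\big)^2+n^{-2s/(2s+r)}+\frac{\log n}{n}\Big),$$
*where $C$ depends only on $\Omega,p,m,s,\sigma,B$. For $r\ge1$,*
$$c\,n^{-2s/(2s+r)}\le\mathcal M_n\big(\mathcal F(r,m,s)\big)\le C\,n^{-2s/(2s+r)}.$$

The estimator uses none of $r$, $m$, $s$ or the equations. In Example 2 it gains $j$ dimensions from unknown polynomial symmetries. In Example 3 it attains the $r$-dimensional rate without identifying the inner maps or the summands.

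### 4.3 Role of the assumptions

**The lower bound must be local:** for $d\ge2$, the equation $x\cdot\nabla u=0$ has type $d-1$. Yet its continuous solutions on a ball centered at the origin are constant. So Theorem 4(c) cannot hold on every domain.

**Linearity cannot simply be dropped:** we adapt an idea of Rubel (1981). Fix an integer $k>\max(s,3)$. For $i=1,\dots,d$, impose
$$k^2u^2\,\partial_i^3u+3k(1-k)\,u\,\partial_iu\,\partial_i^2u+(1-k)(1-2k)(\partial_iu)^3=0 .$$
The leaders $\partial_i^3u$ leave finitely many free derivatives. Where $u\neq0$, the equations say that $\partial_i^3|u|^{1/k}=0$. Hence they hold for every linear combination of disjointly supported translates of $\prod_i(1-K^2x_i^2)_+^k$. Lemma 3 then gives the unconstrained lower bound $cn^{-2s/(2s+d)}$.

## 5 Conclusion

For linear systems with analytic coefficients, the differential type replaces the ambient dimension in the regression rate. For polynomial coefficients, the same gain is available without knowing the system.

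Several questions remain. We have not removed the logarithms in Theorem 4(a,c), and the proof does not cover coefficients that are merely smooth. Theorem 5 measures model error by distance to the solution class, rather than by the residual of the equations. Finally, each family $\mathcal V(m,K,1/n)$ has size polynomial in $K$ and $n$, but we give no efficient construction of it.

## Appendix A. Reminder on estimation and selection

These three lemmas are standard. The second is a form of the complexity regularization of Barron (1991). In the first two, $|f|\le B$.

**Lemma 1 (Projection).** *Let $V$ have orthonormal basis $(e_j)$. Let $\hat f_V$ be the pointwise projection onto the ball of radius $B$ of*
$$\sum_j\Big(\frac{|\Omega|}{n}\sum_iY_i\cdot e_j(X_i)\Big)e_j.$$
*Then $\mathbb E\|\hat f_V-f\|^2\le\operatorname{dist}(f,V)^2+|\Omega|(B^2+\sigma^2)\dim V/n$.*

*Proof.* Each coefficient is unbiased and has variance at most $|\Omega|(B^2+\sigma^2)/n$. The pointwise projection does not increase the error. ∎

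**Lemma 2 (Selection).** *Let $(f_j)$ be countably many functions bounded by $B$, with positive weights satisfying $\sum_j\varpi_j\le1$. Put $\tau=\min\{1/(4\sigma^2),1/(2B^2)\}$, and let $\hat\jmath$ minimize $\sum_i|Y_i-f_j(X_i)|^2+\tau^{-1}\log(1/\varpi_j)$. Then*
$$\mathbb E\|f_{\hat\jmath}-f\|^2\le4\inf_j\Big(\|f_j-f\|^2+\frac{|\Omega|\log(1/\varpi_j)}{\tau n}\Big).$$

*Proof.* Let $d_j=f_j-f$, $D_j=\|d_j\|^2/|\Omega|$ and $Z_j=|Y-f_j(X)|^2-|Y-f(X)|^2$. Then $\mathbb EZ_j=D_j$, and
$$\mathbb E[e^{-\tau Z_j}\mid X]=e^{(2\tau^2\sigma^2-\tau)|d_j(X)|^2}\le1-\tau|d_j(X)|^2/4 .$$
Writing $\bar Z_j$ for the sample mean, we get $\mathbb E\sum_j\varpi_je^{\tau n(D_j/4-\bar Z_j)}\le1$. Keep only the term $\hat\jmath$ and apply Jensen's inequality:
$$\mathbb ED_{\hat\jmath}/4\le\mathbb E\big[\bar Z_{\hat\jmath}+\log(1/\varpi_{\hat\jmath})/(\tau n)\big].$$
By the definition of $\hat\jmath$, the right side is at most $D_j+\log(1/\varpi_j)/(\tau n)$ for every $j$. ∎

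**Lemma 3 (Lower bound).** *Let $E$ be an $N$-dimensional space on which $\|u\|_{H^s}\le\Lambda\|u\|$. If $\mathcal F$ contains $\{u\in E:\|u\|_{H^s}\le1\}$, then $\mathcal M_n(\mathcal F)\ge c\min(N/n,\Lambda^{-2})$.*

*Proof.* Take an $L^2$-orthonormal basis $(e_j)$ of $E$ and put $a^2=\min\{\sigma^2|\Omega|/n,\,1/(N\Lambda^2)\}$. The functions $a\sum_j\pm e_j$ belong to $\mathcal F$. Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $2$. Assouad's lemma (Tsybakov, 2009, Section 2.7) gives the bound $cNa^2$. ∎

## Appendix B. Proof of the approximation bounds

We consider a system of order at most $m$ with $O(k^r)$ free derivatives of order at most $k$. For Theorem 2, this is the completion of the given system.

For Theorem 1, we keep one equation per leader. Given $d,p,m$, there are finitely many possible sets of leaders. Hence the number of equations and the constant in $O(k^r)$ are uniformly bounded.

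### B.1 Reduction to free derivatives

Let $h\not\equiv0$ be the product of the leading coefficients. After multiplication, the equations read
$$h\,u_{\nu_i}=\sum_{\nu<\nu_i}a_{i\nu}u_\nu .\tag{2}$$
Define the weight
$$w(\alpha,l)=l+p\sum_{j=1}^d\alpha_j\big((m+1)^d+(m+1)^{d-j}\big).$$
It is strictly increasing in the ranking on derivatives of order at most $m$. Also, $w(\nu+\gamma)-w(\nu)$ does not depend on $\nu$, and it lies between $|\gamma|$ and $C|\gamma|$.

Fix $\rho>0$ such that $g$, $h$ and the $a_{i\nu}$ extend to bounded holomorphic functions on the complex $5\rho$-neighborhood of $\overline\Omega$, for the maximum norm. Let $\mathcal N$ be the $4\rho$-neighborhood.

**Lemma 4.** *For each derivative $\nu$ there is a consequence*
$$h^{w(\nu)}u_\nu=\sum_{\kappa\ \mathrm{free},\ |\kappa|\le|\nu|}b_{\nu\kappa}u_\kappa .\tag{3}$$
*If $|\nu|\le K$, then $|b_{\nu\kappa}|\le K^{CK}$ on $\mathcal N$. In the polynomial case, for a fixed set of leaders, $b_{\nu\kappa}$ is a polynomial of degree at most $CK$, jointly in $x$ and in the numerical coefficients of the system.*

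*Proof.* We use induction on $w(\nu)$. For free $\nu$, the identity is trivial. Otherwise, fix a representation $\nu=\nu_i+\gamma$ that depends only on the leaders, and apply $\partial^\gamma$ to (2):
$$h\,u_\nu=\sum_{\nu'<\nu_i}\sum_{\mu\le\gamma}\binom\gamma\mu(\partial^\mu a_{i\nu'})\,u_{\nu'+\gamma-\mu}-\sum_{0\ne\mu\le\gamma}\binom\gamma\mu(\partial^\mu h)\,u_{\nu-\mu}.$$
Every derivative on the right has order at most $|\nu|$ and weight at most $w(\nu)-\max(1,|\mu|)$. Multiply by $h^{w(\nu)-1}$ and use the induction hypothesis. This gives (3), with degrees at most $Cw(\nu)$ in the polynomial case.

The right side has at most $CK^d$ terms. By Cauchy's estimates, the coefficient of a term with index $\mu$ is at most $C(CK)^{|\mu|}$ on $\mathcal N$. The same induction therefore gives $\sum_\kappa\sup_{\mathcal N}|b_{\nu\kappa}|\le(CK^{d+1})^{w(\nu)}$. ∎

Let $L\le CK$ be the largest weight of a derivative of order at most $K$, and put $\tilde b_{\nu\kappa}=h^{L-w(\nu)}b_{\nu\kappa}$. Then $h^Lu_\nu=\sum_\kappa\tilde b_{\nu\kappa}u_\kappa$, and the $\tilde b_{\nu\kappa}$ obey the same bounds.

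### B.2 A cutoff with two pieces

Let $\psi$ be the polynomial with $\psi(1)=0$, $\psi(2)=1$ and $\psi'(y)$ proportional to $((y-1)(2-y))^{2K}$. Its degree is $4K+1$, and its coefficients are bounded by $C^K$. For $\delta>0$, put $G=(gh)^2/\delta$ and
$$\Omega_1=\{x\in\Omega:1<G(x)<2\},\qquad \Omega_2=\{x\in\Omega:G(x)\ge2\}.$$
Set $\chi_1=\psi(G)$ and $\chi_2=1$. Define $\chi=\chi_j$ on $\Omega_j$, and $\chi=0$ elsewhere.

Then $0\le\chi\le1$ and $\chi\in C^{2K}$. Since $g$ vanishes on $\partial\Omega$, the support of $\chi$ is a compact subset of $\Omega\setminus\{h=0\}$. As $\delta\to0$, $\chi\to1$ almost everywhere in $\Omega$.

Let $\Gamma=\{\gamma\in\mathbb N^d:|\gamma|\le K\}$, so that $|\Gamma|\ge K^d/d!$. For $\Phi=(\Phi_\gamma)\in(\mathcal P_K)^\Gamma$, $j\in\{1,2\}$ and each free $\kappa$ of order at most $K$, define
$$A^j_\kappa=\sum_{\gamma\in\Gamma}\sum_{\alpha\le\gamma}\sum_{l=1}^p(-1)^{|\gamma|}\binom\gamma\alpha\,\partial^{\gamma-\alpha}(\chi_j\Phi_{\gamma,l})\;\tilde b_{(\alpha,l)\kappa}.$$
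Let $\mathsf R$ be the linear map $\Phi\mapsto(A^j_\kappa)_{j,\kappa}$.

Let $a_\kappa$ be $h^{-L}$ times the same expression with $\chi$ in place of $\chi_j$. Then $a_\kappa\in C_c^K(\Omega)$. Its derivatives up to order $K$ agree with those of $h^{-L}A_\kappa^j$ on $\Omega_j$, and vanish outside $\Omega_1\cup\Omega_2$.

**Lemma 5.** *For every solution $u\in L^2$ and every smooth scalar function $\varphi$,*
$$\int_\Omega\chi\sum_{\gamma\in\Gamma}(\partial^\gamma\varphi)\,\Phi_\gamma\cdot u\,dx=\sum_\kappa\langle u_\kappa,a_\kappa\varphi\rangle .\tag{4}$$

*Proof.* The left side is the pairing of $\sum_\gamma(-\partial)^\gamma(\chi\,\Phi_\gamma\cdot u)$ with $\varphi$. Expand by the Leibniz rule. Then substitute $u_\nu=h^{-L}\sum_\kappa\tilde b_{\nu\kappa}u_\kappa$, which holds near the support of $\chi$. All the distributions involved have order at most $K$, and all the test functions belong to $C_c^K(\Omega\setminus\{h=0\})$. So both steps are justified by density. ∎

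### B.3 Counting moments

Assume that $g$ and the coefficients are polynomials. Each $A_\kappa^j$ is then a polynomial of degree at most $CK$, and there are at most $CK^r$ of them. Therefore
$$\operatorname{rank}\mathsf R\le CK^{d+r},$$
with $C$ independent of $\delta$ and of the numerical coefficients.

Order $\Gamma$ by degree and then lexicographically. Define
$$Z_\gamma=\{\Phi_\gamma:\ \Phi\in\ker\mathsf R,\ \Phi_{\gamma'}=0\text{ for all }\gamma'<\gamma\}\subset\mathcal P_K .$$
These spaces are the successive quotients of a filtration of $\ker\mathsf R$. Hence $\sum_\gamma\dim Z_\gamma=\dim\ker\mathsf R$, that is,
$$\sum_{\gamma\in\Gamma}\operatorname{codim}Z_\gamma=\operatorname{rank}\mathsf R .$$
Some $\gamma$ therefore has $\operatorname{codim}Z_\gamma\le CK^r$. Let $V$ be the orthogonal complement of this $Z_\gamma$ in $\mathcal P_K$.

Take $q\in Z_\gamma$ and a corresponding $\Phi$, and apply (4) with $\varphi=x^\gamma$. The right side vanishes because $\mathsf R\Phi=0$. On the left, $\Phi_{\gamma'}=0$ for $\gamma'<\gamma$, and $\partial^{\gamma'}x^\gamma=0$ for $\gamma'>\gamma$. What remains is $\gamma!\int\chi\,q\cdot u=0$. We have shown that
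$$\dim V\le CK^r\qquad\text{and}\qquad\Pi_K(\chi u)\in V\ \text{ for every solution }u\in L^2.\tag{5}$$

If $\Pi_Ku^1,\dots,\Pi_Ku^N$ are linearly independent, so are the $\Pi_K(\chi u^i)$ for small $\delta$. By (5), $N\le CK^r$. This proves Theorem 1(a).

For $u\in\mathcal F(r,m,s)$, choose $\delta$ so small that $\|u-\chi u\|\le K^{-s}$. Then (1) and (5) give
$$\operatorname{dist}(u,V)\le(C_J+1)K^{-s}.\tag{6}$$

### B.4 A net of subspaces

We now cover the family of all spaces $V$ obtained above, for all $r$. Fix the set of leaders and the index $\gamma$. There are at most $CK^d$ choices. Let $\theta\in\mathbb R^b$ list $1/\delta$ and the numerical coefficients of the system, so that $b\le C$.

Use an $L^2$-orthonormal basis of $\mathcal P_K$, and let $J$ be the matrix of $\Phi\mapsto\Phi_\gamma$. Then $Z_\gamma=J(\ker H_\theta)$, where $H_\theta$ encodes the conditions $\mathsf R\Phi=0$ and $\Phi_{\gamma'}=0$ for $\gamma'<\gamma$. This matrix has size at most $K^C$. By Lemma 4, its entries are polynomials in $\theta$ of degree at most $CK$.

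For nonzero $\tau$ and $\eta$, set
$$W=\tau^2(\tau^2I+H_\theta^\top H_\theta)^{-1},\qquad Q=\eta^2(\eta^2I+JWJ^\top)^{-1}.$$
As $\tau\to0$, $W$ tends to the projector onto $\ker H_\theta$. If we then let $\eta\to0$, $Q$ tends to the projector onto $V$. So all these projectors lie in the closure of the range of $(\theta,\tau,\eta)\mapsto Q$.

The entries of $Q$ lie in $[-1,1]$. By Cramer's rule they have the form $N_{ij}/D$, where $N_{ij}$ and $D>0$ are polynomials of degree at most $K^C$ in $b+2$ variables.

We use the following bound (Warren, 1968; Pollack and Roy, 1993): $M$ polynomials of degree at most $\Delta$ in $b'$ real variables realize at most $(CM\Delta)^{b'}$ sign vectors in $\{-,0,+\}^M$. Apply it to the polynomials
$$N_{ij}-k\epsilon'D,\qquad k\in\mathbb Z,\quad |k|\le1/\epsilon',\quad \epsilon'=\epsilon/\dim\mathcal P_K .$$
Two parameter values with the same sign vector give matrices $Q$ whose entries differ by at most $\epsilon'$. These matrices are thus within $\epsilon$ in operator norm. The closure of the range is therefore covered by $(K/\epsilon)^C$ closed sets of diameter at most $\epsilon$.

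From each of these sets that contains the projector onto some $V$, select one such space. Together, over all leaders and all $\gamma$, the selected spaces form $\mathcal V(m,K,\epsilon)$. Projectors at distance less than $1$ have equal rank, and $\|u\|\le1$ on $\mathcal F(r,m,s)$. Hence (5) and (6) imply Theorem 1(b). ∎

### B.5 Analytic coefficients

The functions $A_\kappa^j$ no longer lie in a space of small dimension. We force them to be very small instead of zero, as in the auxiliary function method of transcendence theory.

**The space $V_K$.** The solutions in $H^s$ form a Hilbert space that embeds compactly in $L^2$. Let $V_K$ be the span of the singular vectors of this embedding with singular value at least $4C_JK^{-s}$. Every solution $u$ is then within $4C_JK^{-s}\|u\|_{H^s}$ of $V_K$. It remains to bound $N=\dim V_K$.

For $u\in V_K$, (1) and the Sobolev embedding give
$$\|u-\Pi_Ku\|\le\|u\|/4,\qquad\|u\|_\infty\le CK^s\|u\|.\tag{7}$$
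In particular, $\Pi_K$ is injective on $V_K$, so $N\le CK^d$. Let $u^1,\dots,u^N$ be an $L^2$-orthonormal basis of $V_K$, and put $q^i=\Pi_Ku^i$.

Since $gh$ is analytic and not identically zero, $|\{x\in\Omega:(gh)^2<2\delta\}|\le C\delta^c$. This standard estimate follows from the Weierstrass preparation theorem. By (7), we may therefore fix $\delta=K^{-C}$ such that $\int\chi|u|^2\ge\frac34\|u\|^2$ on $V_K$.

**A matrix-valued Fourier–Laplace transform.** For $\zeta\in\mathbb C^d$, let
$$M(\zeta)_{ij}=\int_\Omega\chi\,q^i\cdot u^j\,e^{\zeta\cdot x}\,dx .$$
For a real unit vector $z$ and $u=\sum_jz_ju^j$,
$$z^\top M(0)z=\int\chi\,\Pi_Ku\cdot u\ge\tfrac34-\tfrac14=\tfrac12 .$$
Also, $\|M(\zeta)-M(0)\|_{\rm op}\le\sup_\Omega|e^{\zeta\cdot x}-1|$. So there is $\rho_0\in(0,1)$, depending only on $\Omega$, such that
$$\|M(\zeta)^{-1}\|_{\rm op}\le4\qquad\text{for }|\zeta|_\infty\le\rho_0.\tag{8}$$

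**The auxiliary operator.** Cover $\overline\Omega$ by finitely many cubes of half-side $\rho$ with centers in $\overline\Omega$. For real numbers $(c_{i\gamma})$, put $\Phi_\gamma=\sum_ic_{i\gamma}q^i$. Given an integer $T$, require every $A_\kappa^j$ to vanish to order $T$ at every center. These are at most $C_0K^rT^d$ linear conditions on $N|\Gamma|$ unknowns.

Suppose that $N|\Gamma|>C_0K^rT^d$. Then the conditions have a solution with $\max|c_{i\gamma}|=1$. The constants below do not depend on $T$.

Since $\|q^i\|\le1$, expansion in Legendre polynomials on a cube inside $\Omega$ gives $|q^i|\le C^K$ on the complex $5\rho$-neighborhood. On the same set, $|\psi(G)|\le K^{CK}$. Cauchy's estimates and Lemma 4 then give $|A^j_\kappa|\le K^{CK}$ on $\mathcal N$.

By the Schwarz lemma, $|A_\kappa^j|\le2^{-T}K^{CK}$ on the polydiscs of radius $2\rho$ about the centers. By Cauchy's estimates, a bound of the same form holds on $\overline\Omega$ for all derivatives of order at most $K$.

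On the support of $\chi$ we have $|h|\ge c\sqrt\delta$. A bound of this form persists on complex polydiscs of radius $c'\sqrt\delta$ about these points. So the derivatives of $h^{-L}$ of order at most $K$ are bounded by $K^{CK}$ on that support. Consequently
$$\|a_\kappa\|_{C^K}\le2^{-T}K^{CK}.$$

Now apply (4) to $u^j$ with $\varphi=e^{\zeta\cdot x}$, and write $c_i(\zeta)=\sum_\gamma c_{i\gamma}\zeta^\gamma$. Since $\|u^j\|=1$,
$$\Big|\sum_ic_i(\zeta)M(\zeta)_{ij}\Big|\le2^{-T}K^{CK}\qquad\text{for }|\zeta|_\infty\le\rho_0 .$$
By (8), each $c_i(\zeta)$ satisfies a bound of the same form. Cauchy's estimates then give $\max|c_{i\gamma}|\le2^{-T}K^{C_1K}$.

For $T=\lceil C_1K\log_2K\rceil+1$, this contradicts the normalization. Hence $N|\Gamma|\le C_0K^rT^d$ for this $T$, and $N\le CK^r\log^dK$. This proves Theorem 2. ∎

## Appendix C. Proof of the converse

Complete the system, and take $h$ as in Appendix B.1. We may assume $x_0=0$, and we write $B_t=B(0,t)$.

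### C.1 Local solutions

We prove the quantitative form of Riquier's existence theorem that we need.

Assign arbitrary real values $c_\kappa$ to the free derivatives, and define the other $c_\nu$ by evaluating (3) at $0$. Take any consequence, multiply it by a large power of $h$, and reduce it by (3). The result is a consequence involving only free derivatives, so it is identically zero by completeness. Since $h(0)\ne0$, the numbers $c_\nu$ satisfy every consequence at $0$. Thus $u_l=\sum_\alpha c_{(\alpha,l)}x^\alpha/\alpha!$ is a formal solution.

We claim that there is $R\ge1$ such that the bound
$$|c_\nu|\le|\nu|!\,R^{w(\nu)}$$
holds for all $\nu$ as soon as it holds for free $\nu$. Put $\tilde a_{i\nu}=a_{i\nu}/h$, so that $|\partial^\mu\tilde a_{i\nu}(0)|\le A^{1+|\mu|}\mu!$ for some $A$. From (2),
$$c_{\nu_i+\gamma}=\sum_{\nu<\nu_i}\sum_{\mu\le\gamma}\binom\gamma\mu\partial^\mu\tilde a_{i\nu}(0)\,c_{\nu+\gamma-\mu}.$$
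In each term, $w(\nu+\gamma-\mu)\le w(\nu_i+\gamma)-1-|\mu|$, and
$$\binom\gamma\mu\mu!\;|\nu+\gamma-\mu|!\le\frac{|\gamma|!}{(|\gamma|-|\mu|)!}\,|\nu+\gamma-\mu|!\le|\nu_i+\gamma|!\,.$$
Induction on the weight proves the claim, provided $CAR^{-1}\sum_\mu(A/R)^{|\mu|}\le1$. This holds for large $R$.

Let $E_K$ be the space of these solutions whose free values vanish for $|\kappa|>K$. For large $K$, its dimension $N$ is at least $cK^r$. Put $|u|_*=\max_{\kappa\text{ free}}|c_\kappa|/|\kappa|!$. By the claim, there is $\rho_1\le1$, independent of $K$, such that every $u\in E_K$ is holomorphic on the complex ball of radius $\rho_1$, solves the system on $B_{\rho_1}\subset U$, and satisfies
$$\sup_{|z|<\rho_1}|u(z)|\le C|u|_* .\tag{9}$$

The coefficients of a polynomial of degree at most $T\ge1$ are bounded by $C_2^T$ times its $L^2(B_1)$ norm, where $C_2\ge2$ depends only on $d$. Put $t_0=\rho_1/(2C_2)$.

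For $t\le t_0$ and $T\ge K$, apply this bound to the Taylor polynomial of degree $T$ of $u(t\,\cdot)$. By (9), the remainder is at most $C(t/\rho_1)^T|u|_*$ on $B_1$. Therefore
$$t^K|u|_*\le C_2^Tt^{-d/2}\|u\|_{L^2(B_t)}+C2^{-T}|u|_* .$$
Taking $T$ to be a large multiple of $K$, depending on $t$, absorbs the last term. With (9), this yields
$$\sup_{|z|<\rho_1}|u(z)|\le C_t^K\|u\|_{L^2(B_t)}\qquad(u\in E_K).\tag{10}$$

### C.2 Choosing the radius

We compare Gram determinants on nested balls, a device used by Li (1997) for harmonic functions. Fix $t_1\in(0,t_0)$ and put $\delta=1/(K\log^2K)$. Define two positive definite quadratic forms on $E_K$:
$$G_t(u)=\|u\|^2_{L^2(B_{\min(t,2t_0)})},\qquad S_t=\sum_{j\ge0}4^{-j}G_{t+j\delta}=G_t+\tfrac14S_{t+\delta}.$$
The function $t\mapsto\log\det S_t$ is nondecreasing. By (10), its total increase on $[t_1,\infty)$ is at most $CKN$. Hence
$$\int_{t_1}^{t_0}\log\frac{\det S_{t+\delta}}{\det S_t}\,dt\le CKN\delta .$$

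By Markov's inequality, the ratio exceeds $2^{N/2}$ on a set of measure at most $C/\log^2K$. These measures are summable over powers of two. Apply the Borel–Cantelli lemma, and let $t_1\to0$ along a sequence. For almost every $t<t_0$, the ratio is then at most $2^{N/2}$ for all large powers of two $K$. Fix such $t$ and $K$.

The eigenvalues of $S_{t+\delta}$ relative to $S_t$ are at least $1$, and their product is at most $2^{N/2}$. So $S_{t+\delta}\le2S_t$ on a subspace $E_K'$ of dimension at least $N/2$. On that subspace $S_t\le G_t+S_t/2$, which gives $G_{t+j\delta}\le2\cdot4^jG_t$. Thus
$$\|u\|_{L^2(B_{t+y})}\le3e^{y/\delta}\|u\|_{L^2(B_t)}\qquad(u\in E'_K,\ 0\le y\le t_0).\tag{11}$$

### C.3 Bounding the derivatives

Let $u\in E_K'$ with $\|u\|_{L^2(B_t)}=1$, and let $\xi$ be a real unit vector. The function $v(z)=u(\cdot+z\xi)$ takes values in $L^2(B_t;\mathbb C^p)$ and is holomorphic near the disc $|z|\le t_0$.

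We have $\|v(z)\|\le3e^{|z|/\delta}$ on the real diameter, by (11). For large $K$ the same bound holds on the circle $|z|=t_0$, by (10) and because $C_t^K\le e^{t_0/\delta}$.

Put $\ell=\log(1/\delta)$ and $\beta=1-1/\ell$. On the upper half-disc,
$$\operatorname{Re}(-iz)^\beta\ge|z|^\beta\sin\frac{\pi}{2\ell}\ge\frac{|z|}{\ell}.$$
The maximum principle, applied to $v(z)\exp(-(\ell/\delta)(-iz)^\beta)$, gives $\|v(z)\|\le3\exp(\ell|z|^\beta/\delta)$ there. The lower half-disc is treated in the same way.

On the circle $|z|=\delta/\ell$, the exponent equals $(\ell/\delta)^{1/\ell}\le e^2$. Cauchy's estimates yield
$$\|(\xi\cdot\nabla)^ku\|_{L^2(B_t)}\le C(\ell/\delta)^k\qquad(k\le s).$$
Every partial derivative is a fixed linear combination of such directional derivatives. On a ball, the quotient norm of $H^s$ is equivalent to the intrinsic one. Since $\ell/\delta\le CK\log^3K$, the space $E_K'$ proves Theorem 3. ∎

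## Appendix D. Proof of the regression rates

**Theorem 5, upper bound.** Let $u\in\mathcal F(r,m,s)$ and $K=\lceil n^{1/(2s+r)}\rceil$. Theorem 1(b) provides $V\in\mathcal V(m,K,1/n)$ with
$$\dim V\le CK^r,\qquad\operatorname{dist}(f,V)\le\|f-u\|+CK^{-s}+1/n .$$
Its weight satisfies $\log(1/\varpi)\le C\log n$. Apply Lemma 2 conditionally on the first half of the sample, and then Lemma 1:
$$\mathbb E\|\hat f-f\|^2\le C\Big(\|f-u\|^2+K^{-2s}+\frac{K^r+\log n}{n}\Big).$$
Taking the infimum over $u$ gives the stated inequality. By the Sobolev embedding, one value of $B$ bounds all the classes $\mathcal F(r,m,s)$. For $r\ge1$ the term $\log n/n$ is of lower order, which gives the minimax upper bound.

**Theorem 5, lower bound.** Functions of $x_1,\dots,x_r$ alone solve the $(r,1)$-system $\partial_ju_l=0$, for $j>r$ and $l\le p$. Choose an axis-parallel cube in $\Omega$. In its projection onto the first $r$ coordinates, place $K^r$ disjoint translates of a smooth bump of width $c/K$, and multiply them by a fixed unit vector of $\mathbb R^p$. On their span, $\|u\|_{H^s}\le CK^s\|u\|$. Apply Lemma 3 with $K\asymp n^{1/(2s+r)}$.

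**Theorem 4.** For (a), apply Lemma 1 to the space of Theorem 2, with $K\asymp(n/\log^dn)^{1/(2s+r)}$. For (b), a polynomial completion shows that $\mathcal S\subset\mathcal F(r,m,s)$ for some $m$, and Theorem 5 applies. For (c), Theorem 3 and Lemma 3 give
$$\mathcal M_n(\mathcal S)\ge c\min\big\{K^r/n,\ (K\log^3K)^{-2s}\big\}$$
for all large powers of two $K$. Choose $K$ such that $K\log^3K\asymp(n\log^{3r}n)^{1/(2s+r)}$. ∎
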